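\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{Data-Driven Reach Tubes of Lipschitz Systems with Additive Disturbances from Polynomials of Dimension-Free Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial sublevel sets give reachable set estimates with a Probably Approximately Correct (PAC) guarantee from a number of samples that, at a fixed order, is polynomial in the state dimension $n$. We show that a fixed order can also make the estimate tight for an unknown nonlinear system. We consider fully observed discrete-time systems with arbitrary Lipschitz dynamics over a fixed horizon. The initial state and the additive disturbances range over Euclidean balls and are sampled from truncated Gaussian laws. For every $\gamma>0$, polynomial least squares yields a PAC estimate of the reach tube whose volume radius is at most $1+\gamma$ times the true one. The order is independent of $n$, so the sample size and running time are polynomial in $n$. Our bound on the order is polynomial in the inverse tolerances and doubly exponential in the horizon. The proof rests on a dimension-free polynomial approximation theorem for the trajectory law of any Lipschitz system driven by additive standard Gaussian noise. We also prove that the exponent of $n$ must grow almost linearly in $1/\gamma$ for every estimator. For large $n$, we give a polynomial sample bound for the terminal reachable set as well, without a running time guarantee.
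\end{abstract}

\section{Introduction}

Reachability analysis asks which states a system can visit when its initial condition and disturbances are known only to lie in given sets. When the system is available only through simulations or experiments, the answer must be estimated from sampled trajectories. A useful estimate has two properties. It is \emph{accurate}, in that a new trajectory is unlikely to leave it, and it is \emph{tight}, in that it is not much larger than the true set.

Devonport, Yang, El Ghaoui, and Arcak~\cite{DYEA} formulate accuracy as a PAC bound and tightness as low volume. Their estimates are sublevel sets of empirical inverse Christoffel functions. At order $m$ in dimension $n$, they prove accuracy from a number of samples proportional to $\binom{n+2m}{n}$, and they illustrate tightness on two-dimensional estimates. Calibration on held-out data has since made accuracy available for essentially any estimator~\cite{TFC,DDTA,HXWZA}.

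Tightness is less well understood. The convergence theory of Christoffel estimators~\cite{LP,VBP} lets $m$ grow with $n$ fixed, and its rates correspond to sample sizes exponential in $n$. Liu, Tabbara, Sibai, and Mallada~\cite{Liu1,Liu2} show that exponential growth is unavoidable when error is measured in Hausdorff distance. Gao, Shan, Srinivas, and Vijayaraghavan~\cite{GSSV} obtain volume guarantees in polynomial time, but relative to the best Euclidean ball, which may be far larger than a reachable set. Since $\binom{n+2m}{n}$ is polynomial in $n$ only when $m$ is bounded, the scalability of the polynomial approach turns on one question. \emph{Can polynomials of bounded order give tight estimates for a black-box nonlinear system in high dimension?}

This paper gives a positive answer for reach tubes, that is, sets of feasible trajectories, of systems
\[
x_t=f_t(x_{t-1})+d_t,\qquad |d_t|\le r,
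\]
over a fixed horizon. The initial state, which also ranges over a ball, and the disturbances are sampled from truncated Gaussian laws. The only assumption on the unknown maps $f_t$ is a Lipschitz bound. Theorem~\ref{thm:main} shows that regressing each state on polynomials in the preceding states gives a PAC estimate whose volume radius (the volume raised to the reciprocal of the dimension) is within a factor $1+\gamma$ of that of the true tube. The order does not depend on $n$.

The main step is Theorem~\ref{thm:approx}: under the trajectory law of such a system with Gaussian noise, every Lipschitz function is close in mean square to a polynomial of dimension-free degree. For the Gaussian measure itself this is classical. Bizeul and Klartag~\cite{BK} develop the consequences of such bounds for regression and treat several product measures, and the Gaussian rate was recently extended to strongly log-concave measures~\cite{SLC}. The trajectory law of a nonlinear system is in general neither a product nor log-concave, and to our knowledge no dimension-free bound was known for this class. Our proof approximates fields of Taylor polynomials, an idea that goes back to Whitney~\cite{Whitney}. Norms that sum derivatives of all orders, as ours do, also appear in~\cite{BKL}.

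Three further results describe the scope of the main theorem. For every estimator, the exponent of $n$ must grow almost linearly in $1/\gamma$ (Theorem~\ref{thm:lower}). In high dimension, the terminal reachable set can also be estimated from polynomially many samples, by a procedure that is not computationally efficient (Theorem~\ref{thm:terminal}). Finally, the exact Christoffel function of the terminal state, with the threshold suggested in~\cite{DYEA}, can need an order proportional to $n$ to be tight (Proposition~\ref{prop:code}).

Our bound on the order is doubly exponential in the horizon. It settles the dependence on the dimension, but it is not a practical prescription. The accuracy guarantee holds at every order, however, and the algorithm computes the volume of its output exactly.

\subsection{List of Symbols}

\begin{center}
\begin{tabular}{ll}
\toprule
symbol & definition\\
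\midrule
\multicolumn{2}{l}{\emph{Reachability}}\\
$n$, $T$, $L$, $r$ & state dimension, horizon, Lipschitz bound, disturbance radius\\
$x_{<t}$ & the past $(x_1,\dots,x_{t-1})$ of a trajectory\\
$R$, $R_T$ & reach tube and terminal reachable set\\
$P_X$ & law of a sampled trajectory $X$\\
$\epsilon$, $\delta$, $\gamma$ & accuracy, confidence, and tightness parameters\\
\midrule
\multicolumn{2}{l}{\emph{Geometry and approximation}}\\
$\Ball$ & closed Euclidean unit ball of $\R^n$\\
$|\cdot|$ & Euclidean norm of a vector, matrix, or tensor\\
$z_m(x)$ & vector of monomials of degree at most $m$\\
$\Pi_k$ & Gaussian orthogonal projection onto polynomials of degree at most $k$\\
$(D)_a$ & falling factorial $D(D-1)\cdots(D-a+1)$, with $(D)_0=1$\\
\bottomrule
\end{tabular}
\end{center}

\section{Preliminaries}

\subsection{Probabilistic Reachability and Volume}

Consider the system
\begin{equation}\label{eq:system}
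x_t=f_t(x_{t-1})+d_t,\qquad d_t\in r\Ball,\qquad t=1,\dots,T,
\end{equation}
where each $f_t:\R^n\to\R^n$ is $L$-Lipschitz in the Euclidean norm and $L\ge1$. We take $f_1$ to be constant, so that $x_1$ is the initial state and ranges over a ball with unknown center. The \emph{reach tube} $R\subset\R^{nT}$ is the set of all trajectories of~\eqref{eq:system}, and the \emph{terminal reachable set} $R_T\subset\R^n$ is the set of their endpoints. Integrating over $x_T,\dots,x_1$ in turn gives
\begin{equation}\label{eq:volR}
\vol(R)=\vol(r\Ball)^T.
\end{equation}

As in~\cite{DYEA}, we make the problem statistical by choosing a distribution on the uncertainty. We draw $d_1,\dots,d_T$ independently from $\mathcal N(0,(r^2/n)I)$ conditioned on $r\Ball$. The resulting trajectory $X$ has a law $P_X$ whose support is $R$. The median of a chi-square variable is below its mean~\cite{CR}, so each conditioning increases the density by a factor of at most $2$. Scaling the state does not change $L$, and in the proofs we normalize $r=\sqrt n$.

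\begin{problem}\label{prb:main}
Given $\epsilon,\delta\in(0,1)$ and $\gamma\in(0,1]$, use $N$ independent trajectories to construct a set $\hat R\subset\R^{nT}$ such that, for every system~\eqref{eq:system}, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
P_X(\hat R)\ge1-\epsilon
\qquad\text{and}\qquad
\vol(\hat R)^{1/(nT)}\le(1+\gamma)\vol(R)^{1/(nT)}.
\end{equation}
\end{problem}

The first inequality is the PAC requirement of~\cite{DYEA}. The second says that $\hat R$ has no more volume than the true tube would have if $r$ were replaced by $(1+\gamma)r$.

In high dimension no accurate set has a much smaller volume radius. Indeed, the standard Gaussian density is at least $(2\pi e)^{-n/2}$ on $\sqrt n\,\Ball$, so
\begin{equation}\label{eq:ballvol}
\vol(\sqrt n\,\Ball)\le(2\pi e)^{n/2}.
\end{equation}
For fixed $\beta>0$, the event $\sum_t|d_t|^2\ge(1-\beta)nT$ has probability tending to one as $n\to\infty$. On this event the density of $P_X$ is at most $2^Te^{\beta nT/2}/\vol(R)$. Thus a set of probability $1-\epsilon$ has volume radius at least $1-o(1)$ times that of $R$.

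\subsection{Christoffel Functions and Least Squares}

Given points $\xi^1,\dots,\xi^N$, the empirical inverse Christoffel function of order $m$ is
\[
\hat\kappa^{-1}(\xi)=z_m(\xi)^\top\hat M_m^{\dagger}z_m(\xi),
\qquad
\hat M_m=\frac1N\sum_{i=1}^Nz_m(\xi^i)z_m(\xi^i)^\top,
\]
where $\dagger$ denotes the pseudoinverse. It is related to least squares in two ways. First, $\hat\kappa^{-1}(\xi^i)/N$ is the leverage of the $i$th point in polynomial regression. This will let us bound prediction errors without assumptions on the conditioning of $\hat M_m$.

Second, suppose that a response vector $y$ is appended to the features $z_m(\xi)$ and that the enlarged moment matrix is invertible. By the Schur complement formula, the inverse Christoffel function increases by $e^\top\hat\Sigma^{-1}e$, where $e$ is the regression residual of $y$ and $\hat\Sigma$ is its empirical second moment matrix. See~\cite{Lasserre} for a related decomposition. Our estimator thresholds these residuals, without the factor $\hat\Sigma^{-1}$, one time step at a time.

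\section{Polynomial Estimators of Reach Tubes}\label{sec:estimators}

Algorithm~\ref{alg:main} fits a polynomial model of the dynamics and returns the reach tube of that model, with a disturbance radius calibrated on fresh data. It repeats the fit a few times to obtain the required confidence. Although~\eqref{eq:system} is Markov, the model for $x_t$ uses the whole past $x_{<t}$. Our proof depends on this.

\begin{algorithm}[ht]
\caption{To estimate a reach tube by polynomial least squares.}\label{alg:main}
\begin{algorithmic}
\STATE inputs: order $m$; parameters $\epsilon,\delta\in(0,1)$ and $\gamma\in(0,1]$
\STATE $M\gets\binom{n(T-1)+m}{m}$, \quad $N_0\gets\lceil192\,TM/(\gamma^2\epsilon)\rceil$
\STATE $J\gets\lceil\log_2(2/\delta)\rceil$, \quad $N_1\gets\lceil(12/\epsilon)\log(2(J+1)/\delta)\rceil$
\FOR{$j=1,\dots,J$}
\STATE draw new trajectories $x^1,\dots,x^{N_0}$
\STATE for each $t$, let $\hat f^j_t$ minimize $\sum_i|x^i_t-p(x^i_{<t})|^2$ over polynomial maps $p$ of degree at most $m$
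\STATE define $C_j(x)=\max_t|x_t-\hat f_t^j(x_{<t})|$
\ENDFOR
\STATE draw $N_1$ calibration trajectories
\STATE for each $j$, let $\alpha_j$ be the least $\alpha$ such that $C_j>\alpha$ on at most $\epsilon N_1/2$ of them
\RETURN $\hat R=\{x:C_j(x)\le\alpha_j\}$ for an index $j$ minimizing $\alpha_j$
\end{algorithmic}
\end{algorithm}

The output is an intersection of $T$ sublevel sets of sum-of-squares polynomials of degree at most $2\max\{m,1\}$. The integration that gave~\eqref{eq:volR} also gives
\begin{equation}\label{eq:volhat}
\vol(\hat R)=(\alpha_j/r)^{nT}\vol(R).
\end{equation}

\begin{theorem}\label{thm:main}
For every order $m$ and every trajectory distribution, the output of Algorithm~\ref{alg:main} satisfies $P_X(\hat R)\ge1-\epsilon$ with probability at least $1-\delta$. With the order
\begin{equation}\label{eq:order}
m=(2B)^{5^{T-1}},\qquad B=\left\lceil\frac{12\cdot2^{T/2}L}{\gamma\sqrt\epsilon}\right\rceil,
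\end{equation}
the algorithm solves Problem~\ref{prb:main} in every dimension $n$. It uses
\[
N=O\!\left(\frac{T(nT)^m}{\gamma^2\epsilon}\log\frac2\delta\right)
\]
trajectories, and a number of arithmetic operations polynomial in $N$ and $n$.
\end{theorem}

\begin{remark}
Known full-dimensional ellipsoidal initial and disturbance sets, which may vary with $t$, reduce to~\eqref{eq:system} by an affine change of each state $x_t$. Volume ratios are unchanged, and $L$ and the sampling law are then understood in the new coordinates.
\end{remark}

We first prove that good polynomial models exist, and then that least squares finds them.

\subsection{Polynomial Approximation Along Trajectories}

In this subsection the noise is not truncated, and the dynamics may depend on the whole past.

\begin{theorem}\label{thm:approx}
Let $W_1,\dots,W_t$ be independent standard Gaussian vectors in $\R^n$, and let
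\[
X_s=F_s(X_{<s})+W_s,\qquad s=1,\dots,t,
\]
where each $F_s:\R^{n(s-1)}\to\R^n$ is $L$-Lipschitz. For every integer $B\ge\max\{L,2\}$ and every Lipschitz function $g:\R^{nt}\to\R$, there is a polynomial $p$ of degree at most $(2B)^{5^t}$ such that
\[
\E|g(X)-p(X)|^2\le B^{-2}\,\E|\nabla g(X)|^2.
\]
\end{theorem}

A natural approach is to approximate $g(X)$ by a polynomial in the noise, and then to recover the noise approximately from the states. The two approximations cannot simply be composed. A model of bounded order recovers $W_s$ only up to an error of norm about $\eta\sqrt n$, with $\eta$ small but fixed. Such an error shifts the polynomial $(|W_s|^2-n)/\sqrt n$, which has bounded variance, by about $\eta^2\sqrt n$. Large terms of this kind have to be canceled by corrections of lower degree.

To carry these cancellations through an induction on $t$, we approximate polynomial-valued functions instead of scalar functions. Assume for now that the $F_s$ are smooth, with bounded derivatives of every positive order. A \emph{field} is a function $q(x,u)$ of $x,u\in(\R^n)^t$, with values in a finite-dimensional Euclidean space, that is a polynomial in $u$. Its coefficients must be smooth in $x$ and, together with all their derivatives, grow at most polynomially. The field has \emph{multidegree} $\bD=(D_1,\dots,D_t)$ if its degree in $u_s$ is at most $D_s$ for each $s$. For such a field, put
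\begin{equation}\label{eq:norm}
\|q\|_{\bD}^2=\sum_{a_1=0}^{D_1}\cdots\sum_{a_t=0}^{D_t}
\frac{\E\,\big|(\nabla_{u_1}^{a_1}\cdots\nabla_{u_t}^{a_t}q)(X,X)\big|^2}{(D_1)_{a_1}\cdots(D_t)_{a_t}},
\end{equation}
where $\nabla^a$ is the full tensor of derivatives of order $a$. This norm dominates the $L^2$ norm of $q(X,X)$, and it does not increase when $\bD$ is enlarged.

We write $\partial q=\nabla_xq$, which is again a field. A polynomial $p(u)$ is a field with $\partial p=0$. The goal is to show that every field is close to a polynomial, relative to the size of $\partial q$, if the degree may increase. The first lemma does this for one Gaussian block. Its proof is in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:gauss}
Let $t=1$, so that $X$ is Gaussian with identity covariance and arbitrary mean. Let $D\ge0$ and $G\ge1$ be integers, and let $q$ be a field of degree $D$. Let $p$ be the orthogonal projection, under the law of $X$, of $x\mapsto q(x,x)$ onto polynomials of degree at most $D+G$. Then
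\[
\|q-p\|_{D+2G}\le\frac{\sqrt{D+2G}}{G}\,\|\partial q\|_D.
\]
\end{lemma}

The constant can be small even when $G$ is much smaller than $D$. The lemma can therefore be applied many times in succession while the degree grows only linearly. The next proposition gives every trajectory law the same property.

\begin{proposition}\label{prop:chain}
Let $t\ge0$, and let $B\ge\max\{L,2\}$ be an integer. There are multidegrees $0=\bD^0\le\bD^1\le\dots\le\bD^B$, with the entries of $\bD^B$ summing to at most $(2B)^{5^t}-2B$, such that the following holds. For $0\le s<B$ and every field $q$ of multidegree $\bD^s$, there is a polynomial $p$ of multidegree $\bD^{s+1}$ with
\begin{equation}\label{eq:chain}
\|q-p\|_{\bD^{s+1}}\le B^{-1}\|\partial q\|_{\bD^s}.
\end{equation}
\end{proposition}

\begin{proof}
We use induction on $t$. For $t=0$ a field is a constant, and we take $p=q$. Let $t\ge1$, and set
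\[
G=8B^3,\qquad K=2GB=16B^4,\qquad B'=BK=16B^5.
\]
Let $\bE^0\le\dots\le\bE^{B'}$ be the multidegrees given by the induction hypothesis for $X_{<t}$ with parameter $B'$. Define
\[
\bD^s=(\bE^{sK},\,2Gs),\qquad 0\le s\le B.
\]
With $b=2B$ we have $K=b^4$ and $2B'=b^5$. The entries of $\bD^B$ therefore sum to at most $b^{5^t}-b^5+b^4\le b^{5^t}-b$, as required.

Write $x=(x',y)$ and $u=(u',v)$, where $y$ and $v$ are the last blocks. Put $F=F_t$ and $\partial'=\nabla_{x'}$. For a field $q$ with values in $V$, consider the function
\[
w\longmapsto q\big((x',F(x')+w),\,(u',F(x')+w)\big),
\]
and let $q^{[k]}(x',u')$ be its component in the space $\mathcal H_k$ of Hermite polynomials of degree $k$ (Appendix~\ref{app:hermite}). Then $q^{[k]}$ is a field on $t-1$ blocks with values in $V\otimes\mathcal H_k$. If $q$ has multidegree $(\bE,D)$, then
\begin{equation}\label{eq:semi}
[q]_{\bE}^2:=\sum_{k\ge0}\|q^{[k]}\|_{\bE}^2\le\|q\|_{(\bE,D)}^2,
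\end{equation}
because the sum equals the part of~\eqref{eq:norm} with no derivatives in $v$.

Let $A(x')$ be the transposed Jacobian of $F$. The chain rule gives
\begin{equation}\label{eq:rule}
\partial\big(q^{[k]}\big)=(\partial'q)^{[k]}+A\nabla_wq^{[k+1]}.
\end{equation}
The matrix $A$ does not depend on $u'$, so the derivatives in~\eqref{eq:norm} never fall on it. Its operator norm is at most $L$, and~\eqref{eq:hermite} yields
\begin{equation}\label{eq:Abound}
\|A\nabla_wq^{[k+1]}\|_{\bE}\le L\sqrt{k+1}\,\|q^{[k+1]}\|_{\bE}.
\end{equation}

Now fix $s<B$ and a field $q$ of multidegree $\bD^s=(\bE,D)$. Put $\theta=\|\partial q\|_{\bD^s}$ and $k_0=D+G$, and note that $k_0+1\le D+2G\le K$.

\emph{Step 1: removing the dependence on $y$.} Define
\[
\bar q(x',u',v)=\sum_{k\le k_0}q^{[k]}(x',u')\big(v-F(x')\big),
\]
where each Hermite polynomial is evaluated at $v-F(x')$. This field does not depend on $y$. Its components equal those of $q$ for $k\le k_0$ and vanish for $k>k_0$.

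Conditionally on $X_{<t}=x'$, the block $X_t$ is Gaussian with mean $F(x')$ and identity covariance. Apply Lemma~\ref{lem:gauss} to each $u'$-derivative of $q$ at $u'=x'$. Summing the squared inequalities with the weights in~\eqref{eq:norm} and averaging over $x'$ gives
\begin{equation}\label{eq:step1}
\|q-\bar q\|_{(\bE,D+2G)}\le\frac{\sqrt K}{G}\,\theta=\frac{\theta}{2B}.
\end{equation}

Next apply~\eqref{eq:rule} to both $q$ and $\bar q$. We find that $(\partial'\bar q)^{[k]}$ equals $(\partial'q)^{[k]}$ for $k<k_0$, vanishes for $k>k_0$, and satisfies
\[
(\partial'\bar q)^{[k_0]}=(\partial'q)^{[k_0]}+A\nabla_w(q-\bar q)^{[k_0+1]}.
\]
By~\eqref{eq:semi}, \eqref{eq:Abound}, and~\eqref{eq:step1},
\begin{equation}\label{eq:dbar}
[\partial'\bar q]_{\bE}\le\theta+L\sqrt K\,\frac\theta{2B}=(1+2LB)\,\theta.
\end{equation}

\emph{Step 2: removing the dependence on $x'$.} Start from the remainder $e=\bar q$. For $k=k_0,k_0-1,\dots,0$ we subtract a polynomial from $e$ so as to make $e^{[k]}$ small. Subtracting a polynomial does not change $\partial'e$, so $\partial'e=\partial'\bar q$ throughout.

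At the start of stage $k$, the remainder has multidegree $\bE^i$ in $u'$, where $i=sK+k_0-k$. Note that $i+1\le(s+1)K\le B'$. The induction hypothesis, applied to $e^{[k]}$, gives a polynomial $\pi_k(u')$ of multidegree $\bE^{i+1}$, with values in $V\otimes\mathcal H_k$, such that
\[
\rho_k:=\|e^{[k]}-\pi_k\|_{\bE^{i+1}}\le\frac1{B'}\,\|\partial(e^{[k]})\|_{\bE^i}.
\]
Subtract from $e$ the polynomial $p_k(u',v)=\pi_k(u')(v)$. Translating a polynomial does not change its part of top degree, so $p_k(u',F(x')+w)$ differs from $\pi_k(u')(w)$ only by terms of degree less than $k$ in $w$. The subtraction thus replaces $e^{[k]}$ by $e^{[k]}-\pi_k$ and leaves all higher components unchanged.

The lower components may change by large amounts. Their size never enters the argument, because~\eqref{eq:rule} bounds the derivative of each component in terms of $\partial'\bar q$ and the component above it, which has already been corrected. With $\rho_{k_0+1}=0$, equations~\eqref{eq:rule} and~\eqref{eq:Abound} give
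\[
\rho_k\le\frac1{B'}\Big(\|(\partial'\bar q)^{[k]}\|_{\bE}+L\sqrt K\,\rho_{k+1}\Big)
\le\frac1{B'}\|(\partial'\bar q)^{[k]}\|_{\bE}+\frac12\rho_{k+1}.
\]
Let $p=\sum_kp_k$, which has multidegree $\bD^{s+1}$. Taking $\ell^2$ norms over $k$ and using~\eqref{eq:dbar}, we see that the final remainder $e=\bar q-p$ satisfies
\begin{equation}\label{eq:step2}
[e]_{\bE^{(s+1)K}}\le\Big(\sum_k\rho_k^2\Big)^{1/2}\le\frac{2(1+2LB)}{B'}\,\theta.
\end{equation}

\emph{Step 3: combining the estimates.} The field $e$ does not depend on $y$, so its $v$-derivatives on the diagonal are the $w$-derivatives of $\sum_{k\le k_0}e^{[k]}$. By~\eqref{eq:hermite} and~\eqref{eq:sum},
\[
\|e\|_{\bD^{s+1}}^2
=\sum_{k\le k_0}\frac{D+2G+1}{D+2G+1-k}\,\|e^{[k]}\|_{\bE^{(s+1)K}}^2
\le\frac{K+1}{G+1}\,[e]_{\bE^{(s+1)K}}^2
\le2B\,[e]_{\bE^{(s+1)K}}^2.
\]
Together with~\eqref{eq:step1} and~\eqref{eq:step2}, this gives
\[
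\|q-p\|_{\bD^{s+1}}\le\left(\frac1{2B}+\frac{2\sqrt{2B}\,(1+2LB)}{16B^5}\right)\theta\le\frac\theta B,
\]
where we used $1+2LB\le3B^2$ and $B\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Suppose first that $g$ and the $F_s$ are smooth, with bounded derivatives of every positive order. Apply Proposition~\ref{prop:chain} with $s=0$ to the field $q(x,u)=g(x)$. The left side of~\eqref{eq:chain} dominates the $L^2$ norm of $g(X)-p(X)$, and $\|\partial q\|_0^2=\E|\nabla g(X)|^2$.

For general $F_s$, use mollifications, which are still $L$-Lipschitz. The trajectories driven by the same noise converge uniformly. Hence so do the quantities $\E X^\alpha$, $\E[g(X)X^\alpha]$, $\E g(X)^2$, and $\E|\nabla g(X)|^2$. The limiting moment matrix is positive definite because $X$ has a density. The error of best polynomial approximation therefore converges as well. Finally, mollify $g$. The mollifications converge uniformly, and their gradients converge boundedly almost everywhere.
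\end{proof}

\subsection{PAC and Volume Analysis}

We return to the sampling law of Problem~\ref{prb:main}. The next lemma turns approximation into prediction. It follows the leave-one-out argument of Forster and Warmuth~\cite{FW}, with the empirical Christoffel function controlling the leverage.

\begin{lemma}\label{lem:loo}
Fix $t$. Let $\hat f_t$ be a least squares fit of order $m$ from $N_0$ trajectories, and let $X$ be an independent trajectory. Put $a_t=\inf_p\E|f_t(X_{t-1})-p(X_{<t})|^2$, where $p$ ranges over polynomial maps of degree at most $m$. With $M$ as in Algorithm~\ref{alg:main} and $\gamma\in(0,1]$,
\[
\Prob\big(|\hat f_t(X_{<t})-f_t(X_{t-1})|>\gamma r\big)
\le\frac{9a_t}{\gamma^2r^2}+\frac{12M}{\gamma^2N_0},
\]
where the probability is over both the data and $X$.
\end{lemma}

We also use the standard holdout bound in the following form.

\begin{lemma}\label{lem:cal}
Let $C$ be a fixed real function, and let $\alpha$ be the least number such that $C>\alpha$ on at most $\epsilon N_1/2$ of $N_1$ independent samples. Then $P_X(C>\alpha)\le\epsilon$ except with probability $e^{-\epsilon N_1/8}$. If $P_X(C>\bar\alpha)\le\epsilon/4$, then $\alpha\le\bar\alpha$ except with probability $e^{-\epsilon N_1/12}$.
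\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the fits and apply Lemma~\ref{lem:cal} to each $C_j$. Except with probability $Je^{-\epsilon N_1/8}\le\delta$, all $J$ candidate sets have probability at least $1-\epsilon$. This proves the first assertion.

Now let $m$ be given by~\eqref{eq:order}, and normalize $r=\sqrt n$. The law of $X_{<t}$ is at most $2^{t-1}$ times the corresponding law with untruncated noise. The squared gradient norms of the coordinates of $f_t$ sum to at most $nL^2$. Applying Theorem~\ref{thm:approx} to each coordinate gives $a_t\le2^{t-1}L^2r^2/B^2$.

Since $|d_t|\le r$, Lemma~\ref{lem:loo} and a union bound over $t$ show that
\[
\E\,P_X\big(C_j>(1+\gamma)r\big)
\le\frac{9\cdot2^TL^2}{\gamma^2B^2}+\frac{12TM}{\gamma^2N_0}
\le\frac\epsilon8.
\]
By Markov's inequality, each fit satisfies $P_X(C_j>(1+\gamma)r)\le\epsilon/4$ with probability at least $1/2$. The fits are independent, so at least one does, except with probability $2^{-J}$. For the first such fit, Lemma~\ref{lem:cal} gives $\alpha_j\le(1+\gamma)r$, except with probability $e^{-\epsilon N_1/12}$. The selected radius is no larger, and~\eqref{eq:volhat} gives the volume bound in~\eqref{eq:goal}. The total failure probability is at most $2^{-J}+(J+1)e^{-\epsilon N_1/12}\le\delta$.

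The algorithm uses $JN_0+N_1$ trajectories, and $M\le(nT)^m$. Its work consists of $JT$ linear least squares problems with at most $M$ features each, followed by evaluating and sorting the calibration scores.
\end{proof}

\subsection{A Lower Bound on the Sample Size}

The exponent in Theorem~\ref{thm:main} grows as $\gamma$ decreases. This is necessary for every estimator, regardless of its form or running time. The proof uses the identity, central to~\cite{DYEA}, between a kernelized inverse Christoffel function and the posterior variance of a Gaussian process.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Fix $T\ge2$, $L\ge1$, $\epsilon,\delta\in(0,1)$, $\gamma\in(0,1]$, and an integer $k\ge1$ such that
\[
(1+\gamma)^{2T}<1+\frac{cL^2}{k\log(2k)}.
\]
If a sequence of estimators solves Problem~\ref{prb:main} in dimension $n$ using $N(n)$ trajectories, then $\liminf_{n\to\infty}N(n)/n^k>0$.
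\end{theorem}

\begin{proof}
Suppose that $N=o(n^k)$ along a subsequence. Put $r=\sqrt n$ and $\tau^2=cL^2/(k\log(2k))$. Let $f_t=0$ for $t\ne2$, and let
\[
f_2(x)=\tau\,\Xi\psi(x),\qquad \psi(x)=n^{-1/2}|x|^{1-k}x^{\otimes k},\qquad\psi(0)=0,
\]
where $\Xi$ is an $n\times n^k$ matrix of independent standard Gaussians.

We first bound the Lipschitz constant. For unit vectors $b$ and $\omega=x/|x|$, the derivative of $\sqrt n\,\psi$ at $x$ in the direction $b$ is
\[
\zeta(b,\omega)=\sum_{j=1}^k\omega^{\otimes(j-1)}\otimes b\otimes\omega^{\otimes(k-j)}-(k-1)\langle b,\omega\rangle\,\omega^{\otimes k}.
\]
Its squared norm is $\langle b,\omega\rangle^2+k(1-\langle b,\omega\rangle^2)\le k$. The tensors $a\otimes\zeta(b,\omega)$ with $|a|=1$ form the image of a product of three spheres under an $O(k^2)$-Lipschitz map. Their covering number at scale $s\le\sqrt k$ is therefore at most $(Ck^2/s)^{3n}$. Dudley's entropy bound~\cite[Ch.~8]{Vershynin} gives
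\[
\E\operatorname{Lip}(f_2)=\frac\tau{\sqrt n}\,\E\sup_{a,b,\omega}\langle\Xi,a\otimes\zeta(b,\omega)\rangle\le C'\tau\sqrt{k\log(2k)}.
\]
For $c=(2C')^{-2}$, the system is thus $L$-Lipschitz with probability at least $1/2$.

Replace the output $\hat R$ by the empty set whenever it violates the volume bound in~\eqref{eq:goal}. By~\eqref{eq:volR}, that bound is the same for all systems. For a new trajectory $X$ of the random system, we then have
\begin{equation}\label{eq:avgcover}
\Prob(X\in\hat R)\ge(1-\epsilon)(1-\delta)/2.
\end{equation}

Condition on the estimator's own randomness, on the disturbances in the data, and on the values $f_2(x_1^i)$. These determine $\hat R$. Let $Q$ be the orthogonal projection onto the span of the vectors $\psi(x_1^i)$. Conditionally, $f_2(x)$ is Gaussian with mean $\tau\Xi Q\psi(x)$ and covariance $\tau^2v(x)I$, where
\[
v(x)=|\psi(x)|^2-|Q\psi(x)|^2
\]
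is the kernelized inverse Christoffel function with zero regularization.

Put $\Sigma=\E\,\psi(X_1)\psi(X_1)^\top$. For independent uniform unit vectors $\omega,\omega'$, we have $|\Sigma|^2\le\E\langle\omega,\omega'\rangle^{2k}\le(2k-1)!!\,n^{-k}$. Hence
\[
\E|Q\psi(X_1)|^2=\E\tr(Q\Sigma)\le\sqrt N\,|\Sigma|\longrightarrow0.
\]
Also $|\psi(X_1)|^2=|X_1|^2/n\to1$ in probability, so $v(X_1)\to1$ in probability.

The conditional density of $X$ is at most $2^T$ times the probability density
\[
p^*(x)=(2\pi)^{-nT/2}\big(1+\tau^2v(x_1)\big)^{-n/2}e^{-|\xi(x)|^2/2}.
\]
Here $\xi(x)$ is $x$ with its second block replaced by $(x_2-\tau\Xi Q\psi(x_1))/\sqrt{1+\tau^2v(x_1)}$. Under $p^*$ the vector $\xi$ is standard Gaussian. For fixed $\beta\in(0,1)$, the event that $v(X_1)\ge1-\beta$ and $|\xi(X)|^2\ge(1-\beta)nT$ therefore has probability $1-o(1)$. Bounding the density on this event and using~\eqref{eq:ballvol}, we obtain
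\[
\Prob(X\in\hat R)\le o(1)+2^T\left(\frac{(1+\gamma)^{2T}e^{\beta T}}{1+(1-\beta)\tau^2}\right)^{n/2}.
\]
For small $\beta$ the right side tends to zero, which contradicts~\eqref{eq:avgcover}.
\end{proof}

For fixed $L$, $T\ge2$, $\epsilon$, and $\delta$, the optimal exponent of $n$ thus lies between a constant multiple of $1/(\gamma\log(1/\gamma))$ and a power of $1/\gamma$, as $\gamma\to0$. In particular, no polynomial sample size can guarantee a volume, as opposed to a volume radius, within a constant factor of $\vol(R)$.

\subsection{The Terminal Reachable Set}

Polynomially many samples also suffice for $R_T$, even when only endpoints are observed. The estimator selects from a finite family of sets. We construct the family from the Hermite covering of Lipschitz functions, whose metric entropy is studied in~\cite{BK}. The family is exponentially large, and we claim no bound on the running time.

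\begin{theorem}\label{thm:terminal}
Let $\epsilon,\delta\in(0,1)$ and $\gamma\in(0,1]$. Put $\Lambda^2=\sum_{j=0}^{T-1}L^{2j}$ and $m=\lceil576\Lambda^2/\gamma^2\rceil$, and assume that $n\ge288\Lambda^2\gamma^{-2}\log(2^{T+2}/\epsilon)$. There is an estimator that, given $L$, $T$, $r$, and
\[
N=1+\left\lceil\frac{12}\epsilon\left(n\binom{nT+m}{m}\log\frac{97\Lambda\sqrt T}{\gamma}+\log\frac2\delta\right)\right\rceil
\]
independent copies of $X_T$ from any system~\eqref{eq:system}, returns a set $\hat R_T$ such that, with probability at least $1-\delta$,
\[
\Prob(X_T\in\hat R_T\mid\text{data})\ge1-\epsilon
\qquad\text{and}\qquad
\vol(\hat R_T)^{1/n}\le(1+\gamma)\vol(R_T)^{1/n}.
\]
\end{theorem}

\begin{proof}
We use Kneser's inequality~\cite{Kneser}: for compact $S\subset\R^n$ and $\lambda\ge1$,
\begin{equation}\label{eq:kneser}
\vol(S+\lambda r\Ball)\le\lambda^n\vol(S+r\Ball).
\end{equation}
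For finite $S$ this holds within each Voronoi cell, since the cell is star-shaped about its site. The general case follows by approximation.

Normalize $r=\sqrt n$. The map $\Phi:(d_1,\dots,d_T)\mapsto x_T$ is $\Lambda$-Lipschitz on $\R^{nT}$. Translate so that the first sample is the origin. Then $\|\Phi\|\le2\Lambda\sqrt{nT}$, where the norm is that of $L^2$ under the standard Gaussian measure. By~\eqref{eq:hermite},
\[
\|\Phi-\Pi_m\Phi\|\le\Lambda\sqrt{n/(m+1)}\le\gamma\sqrt n/24.
\]
The possible projections $\Pi_m\Phi$ lie in a ball of radius $2\Lambda\sqrt{nT}$ in a space of dimension $\ell=n\binom{nT+m}m$. This ball has a $(\gamma\sqrt n/24)$-net with at most $(97\Lambda\sqrt T/\gamma)^\ell$ points. Group the systems consistent with the first sample according to their nearest net point. Two maps in the same group are within $\gamma\sqrt n/6$ of each other.

In each nonempty group, choose a system whose terminal set $R_T'$ has volume at most $(1+\gamma/3)^n$ times the infimum over the group. The candidate set for the group is $R_T'+(\gamma/3)r\Ball$.

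Consider the group containing the true system, and let $\Psi$ be the map of its chosen member. The set $R_T'$ has the form $S+r\Ball$. By~\eqref{eq:kneser}, its candidate has volume at most $(1+\gamma/3)^{2n}\vol(R_T)\le(1+\gamma)^n\vol(R_T)$. The function $|\Phi-\Psi|$ is $2\Lambda$-Lipschitz and has Gaussian mean at most $\gamma\sqrt n/6$. By Gaussian concentration, $X_T$ misses this candidate with probability at most
\[
2^T\exp\big(-\gamma^2n/(288\Lambda^2)\big)\le\epsilon/4.
\]

Return a candidate of least volume among those that miss at most an $\epsilon/2$ fraction of the other $N-1$ samples, or $\R^n$ if there is none. By~\eqref{eq:chernoff} and a union bound, with probability at least $1-\delta$ the candidate above passes this test, and every candidate with miss probability greater than $\epsilon$ fails it.
\end{proof}

\section{Examples}

The first example is a family of systems covered by Theorem~\ref{thm:main}. The second shows that low-order moments of the terminal state alone can miss the geometry of the reachable set.

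\subsection{Traffic on a Long Road}

Consider the cell transmission model studied in~\cite{DYEA}, with $n$ road segments and a fixed inflow. Each component of the vector field depends on at most three neighboring densities. It is Lipschitz in each of them with a constant $\ell$ that does not depend on $n$. The vector field is therefore $3\ell$-Lipschitz, and its flow over a sampling period $h$ is $e^{3\ell h}$-Lipschitz.

With a ball of initial states and an additive disturbance at each sampling time, this is a system of the form~\eqref{eq:system}. One order $m$ then gives~\eqref{eq:goal} for roads of every length. The dynamics are not differentiable, and the algorithm uses neither their monotonicity nor the arrangement of the segments.

\subsection{A Terminal Set Hidden from Low-Order Moments}

The next construction adapts the familiar use of expander codes to produce variables with limited independence.

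\begin{proposition}\label{prop:code}
For every $\Gamma>1$ there are $L\ge1$ and $c>0$ such that, for infinitely many $n$, some system~\eqref{eq:system} with $T=2$ has the following property. If $C$ is a nonnegative polynomial of degree at most $cn$ and $\eta\ge2\,\E C(X_2)$, then
\[
\vol\{C\le\eta\}\ge\Gamma^n\vol(R_2).
\]
\end{proposition}

The exact inverse Christoffel function of $X_2$ has mean $\binom{n+m}{n}$ at order $m$. The proposition therefore applies to it whenever $m\le cn/2$, with the threshold $\binom{n+2m}{n}/\epsilon$ suggested in~\cite{DYEA} and $\epsilon\le1/2$.

\begin{proof}
Normalize $r=\sqrt n$. Let $A\ge1$, let $b\ge\max\{2,\log(7A)\}$ be an integer, and let $n=bk$. There is $c>0$ such that, for large $k$, there are triples $S_1,\dots,S_n\subset\{1,\dots,k\}$ with two properties. Each index lies in $3b$ triples, and any $j$ triples with $1\le j\le cn$ cover more than $3j/2$ indices. This is the standard expansion property of random regular bipartite graphs~\cite[Ch.~8]{RU}. In any such family of $j$ triples, some index lies in exactly one.

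Regard the first $2k$ coordinates of $x$ as complex numbers $z_i=|z_i|e^{2\pi\mathrm i\vartheta_i}$. Put $f_1=0$, and define the coordinates of $f_2$ by
\[
f_{2,a}(x)=A\sigma_a\operatorname{dist}\Big(\sum_{i\in S_a}\vartheta_i,\mathbb Z\Big),
\qquad
\sigma_a=\prod_{i\in S_a}\min\{1,|z_i|\}.
\]
Each coordinate is $A$-Lipschitz in each of its three arguments, so $f_2$ is $3A\sqrt b$-Lipschitz.

The map depends only on the projections of the $z_i$ onto the unit disc. Using a $1/(3A)$-net of the disc, we can cover its range by $(7A)^{2k}\le e^{2n}$ balls of radius $\sqrt n$. By~\eqref{eq:ballvol}, $\vol(R_2)\le C_1^n$ for a universal constant $C_1$.

Under the sampling law, the phases $\vartheta_i$ are independent, uniform, and independent of the moduli. By repeatedly removing a triple that has an index of its own, we see that any $cn$ or fewer of the sums $\sum_{i\in S_a}\vartheta_i$ are independent and uniform modulo one. Let $X_2'$ be obtained from $X_2$ by replacing all $n$ sums with independent uniform variables. Then $X_2'$ and $X_2$ have the same moments up to degree $cn$. Markov's inequality gives $\Prob(C(X_2')\le\eta)\ge1/2$.

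Given the moduli and $d_2$, the vector $X_2'$ is uniform on a box of volume $\prod_a(A\sigma_a/2)$. The expectation of $\log(1/\sigma_a)$ is bounded by a universal constant. So, with probability at least $3/4$, the box has volume at least $(c_1A)^n$ for a universal $c_1>0$. It follows that $\vol\{C\le\eta\}\ge(c_1A)^n/4$. Taking $A$ large enough completes the proof.
\end{proof}

\section{Conclusion}

For Lipschitz systems with ball-bounded additive disturbances, sampled from truncated Gaussian laws over a fixed horizon, a PAC reach tube of nearly optimal volume radius can be computed in time polynomial in the state dimension. The polynomial order can be fixed in advance, independently of the dimension, because the trajectory law inherits a dimension-free approximation property from the Gaussian noise. The guarantee concerns probability and volume. It does not assert containment of the true tube or closeness in Hausdorff distance.

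Several questions remain open. We do not know whether the doubly exponential dependence on the horizon is necessary, or whether contracting systems admit an order independent of the horizon. Our proof uses Gaussian noise in every coordinate, so it does not cover uniformly sampled boxes or disturbances acting on only part of the state. Finally, we do not know whether any efficient estimator attains the guarantee of Theorem~\ref{thm:terminal} for the terminal set.

\appendix

\section{Background on Hermite Expansions}\label{app:hermite}

The space $L^2$ of the standard Gaussian measure is the orthogonal sum of the spaces $\mathcal H_k$, where $\mathcal H_k$ consists of the polynomials of degree at most $k$ that are orthogonal to all polynomials of lower degree. Each partial derivative maps $\mathcal H_k$ into $\mathcal H_{k-1}$. If $h=\sum_kh_k$ with $h_k\in\mathcal H_k$, and the derivatives below are square integrable, then
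\begin{equation}\label{eq:hermite}
\nabla\Pi_kh=\Pi_{k-1}\nabla h,
\qquad
\|\nabla^ah\|^2=\sum_{k\ge a}(k)_a\|h_k\|^2.
\end{equation}
These identities apply coordinatewise to functions with values in a Euclidean space.

We also use the identity
\begin{equation}\label{eq:sum}
\sum_{a=0}^k\frac{(k)_a}{(D)_a}=\frac{D+1}{D+1-k},\qquad0\le k\le D.
\end{equation}
To verify it, let $c_a$ be the $a$th summand and put $c_{k+1}=0$. Then $(D+1-k)c_a=(D+1-a)c_a-(D-a)c_{a+1}$, and the sum telescopes.

\section{Proofs of the Lemmas in Section~\ref{sec:estimators}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Translating $x$ and $u$ together, we may assume that $X$ is centered. Put $k=D+G$. For $0\le a\le k$, define
\[
U_a(x)=\big(\nabla_u^a(q-p)\big)(x,x),
\qquad
\Delta_a(x)=(\nabla_u^a\partial q)(x,x).
\]
Then $\Delta_a=0$ for $a>D$, and the chain rule gives $\nabla U_a=U_{a+1}+\Delta_a$ for $a<k$.

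Split these functions into parts of low and high degree:
\[
U_a^-=\Pi_{k-a}U_a,\quad U_a^+=U_a-U_a^-,
\qquad
\Delta_a^-=\Pi_{k-a-1}\Delta_a,\quad\Delta_a^+=\Delta_a-\Delta_a^-.
\]
By~\eqref{eq:hermite}, $\nabla U_a^\pm=U_{a+1}^\pm+\Delta_a^\pm$ for $a<k$, and in Gaussian $L^2$ norm,
\[
\|\nabla U_a^-\|\le\sqrt{k-a}\,\|U_a^-\|,
\qquad
\|\nabla U_a^+\|\ge\sqrt{k-a}\,\|U_a^+\|.
\]
Set $\nu_a^\pm=\|U_a^\pm\|/\sqrt{(k)_a}$ and $\beta_a^\pm=\|\Delta_a^\pm\|/\sqrt{(k)_{a+1}}$. Since $(k)_{a+1}=(k-a)(k)_a$, we obtain
\[
\nu_{a+1}^-\le\nu_a^-+\beta_a^-,
\qquad
\nu_a^+\le\nu_{a+1}^++\beta_a^+,
\qquad0\le a<k.
\]
The choice of $p$ gives $\nu_0^-=0$. Since $k>D$, the function $U_k=-\nabla^kp$ is constant, so $\nu_k^+=0$. Summing the first recursion upward and the second downward shows that $\nu_a^\pm\le\sum_{j=0}^D\beta_j^\pm$ for every $a$.

By the Cauchy--Schwarz inequality and~\eqref{eq:sum},
\[
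\frac{\|U_a\|^2}{(k)_a}=(\nu_a^-)^2+(\nu_a^+)^2
\le\left(\sum_{j=0}^D\frac{\|\Delta_j\|^2}{(D)_j}\right)\left(\frac1k\sum_{j=0}^D\frac{(D)_j}{(k-1)_j}\right)
=\frac{\|\partial q\|_D^2}{G}.
\]
The $u$-derivatives of $q-p$ of order greater than $k$ vanish. One more use of~\eqref{eq:sum} gives
\[
\|q-p\|_{D+2G}^2
\le\frac{\|\partial q\|_D^2}G\sum_{a=0}^k\frac{(k)_a}{(D+2G)_a}
=\frac{D+2G+1}{G(G+1)}\|\partial q\|_D^2
\le\frac{D+2G}{G^2}\|\partial q\|_D^2.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Append $X$ to the data as trajectory number $N_0+1$. Let $Y$, $F$, and $W$ be the matrices with rows $x_t^i$, $f_t(x_{t-1}^i)$, and $d_t^i$, so that $Y=F+W$. Let $H$ be the orthogonal projection onto the column space of the matrix with rows $z_m(x_{<t}^i)$. Its rank is at most $M$. Let $h$ be its last diagonal entry, and let $\hat y$ be the last row of $HY$. Thus $(N_0+1)h$ is the empirical inverse Christoffel function of the enlarged sample at $X_{<t}$. By exchangeability, $\E h\le M/(N_0+1)$.

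The rows of $W$ are independent, centered, of norm at most $r$, and independent of $H$. Therefore
\[
\E|HY-F|^2=\E|(I-H)F|^2+\E|HW|^2\le(N_0+1)a_t+Mr^2.
\]
Write $f=f_t(X_{t-1})$ and $\hat f=\hat f_t(X_{<t})$. By exchangeability again,
\[
\E|\hat y-f|^2\le a_t+\frac{Mr^2}{N_0+1}.
\]

If we replace the last response $X_t$ by $\hat f$, then $\hat f_t$ is a least squares fit to all $N_0+1$ points. Hence $\hat f=\hat y+h(\hat f-X_t)$, which rearranges to
\[
(1-h)(\hat f-f)=(\hat y-f)-h\,d_t.
\]
If $h\le\gamma/3$ and $|\hat y-f|\le\gamma r/3$, it follows that $|\hat f-f|\le\gamma r$. By Markov's inequality, the probability that one of these two conditions fails is at most
\[
\frac{3M}{\gamma N_0}+\frac{9a_t}{\gamma^2r^2}+\frac{9M}{\gamma^2N_0}.
\]
Since $\gamma\le1$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cal}]
For a binomial variable $S$ with $N$ trials and success probability $p$, the multiplicative Chernoff bounds give
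\begin{equation}\label{eq:chernoff}
\Prob(S\le\epsilon N/2)\le e^{-\epsilon N/8}\quad\text{if }p\ge\epsilon,
\qquad
\Prob(S>\epsilon N/2)\le e^{-\epsilon N/12}\quad\text{if }p\le\epsilon/4.
\end{equation}
Let $\alpha^*$ be the least number with $P_X(C>\alpha^*)\le\epsilon$. Then $P_X(C\ge\alpha^*)\ge\epsilon$. If $\alpha<\alpha^*$, at most $\epsilon N_1/2$ samples satisfy $C\ge\alpha^*$, and the first bound applies. If $\alpha>\bar\alpha$, more than $\epsilon N_1/2$ samples satisfy $C>\bar\alpha$, and the second bound applies.
\end{proof}

\end{document}
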